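\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assL}{Assumption L}

\renewcommand{\theta}{\vartheta}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
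\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{\Large\bfseries A short proof of the convergence rate for nonparametric\\
velocity estimation from multiple local measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strauch and Tiepner showed that their weighted augmented MLE recovers the
$\beta$-H\"older velocity field of a stochastic convection-diffusion equation at
the pointwise rate $h^\beta+(Nh^d)^{-1/2}$, where $N$ is the number of local
measurements and $h$ is a bandwidth. We give a short proof of this theorem under
the same assumptions, in every dimension and in non-asymptotic form. An energy
estimate and It\^o's formula yield one inequality for time-integrated products of
measurements, which controls both the observed Fisher information and the bias.
Rescaled semigroups, heat kernel estimates and variance computations are not
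needed.
\end{abstract}

\noindent{\small\textit{2020 MSC:} Primary 60H15; secondary 62G05, 62M05\\
\textit{key words:} Stochastic convection-diffusion equation, local measurements,
augmented MLE, It\^o trick, energy estimate.}

\section{Introduction}

Stochastic convection-diffusion equations model a quantity that spreads, is
carried along by a flow and is exposed to random forcing. A basic statistical
task is to reconstruct the flow from blurred observations of that quantity at
finitely many sites.

To fix the setting, let $\Lambda\subset\R^d$ be a bounded open domain with
$C^2$-boundary, let $W$ be a cylindrical Brownian motion on $L^2(\Lambda)$, and
let $X$ solve
\begin{equation}\label{eq:spde}
\diff X(t)=A_\theta X(t)\diff t+\diff W(t),\qquad
A_\theta z=a\Delta z+\theta\cdot\nabla z+cz,
\end{equation}
on a fixed time interval $[0,T]$, with Dirichlet boundary conditions and initial
value $X_0$. The diffusivity $a>0$ is constant, the reaction coefficient $c$ is a
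nuisance function, and the velocity field $\theta$ is the target. The data arise
from testing $X$ against kernels of width $\delta$ placed at points
$x_1,\dots,x_N$.

This observation scheme goes back to Altmeyer and Rei\ss{} \cite{AR}, who used one
location to estimate a spatially varying diffusivity. Semilinear equations were
treated in \cite{ACP} as perturbations of the stochastic heat equation, and
\cite{ATW} found the optimal rates for constant coefficients when the number of
locations grows. For function-valued $\theta$ of H\"older smoothness
$\beta\in(1,2]$, Strauch and Tiepner \cite{ST} introduced the \emph{weighted
augmented MLE} $\widehat\theta_\delta$ with bandwidth $h$. Their main theorem
\cite[Theorem~3.1]{ST} states that
\begin{equation}\label{eq:rateintro}
\widehat\theta_\delta(x)-\theta(x)=O_\P\big(h^\beta+(Nh^d)^{-1/2}\big),
\end{equation}
uniformly over $x$ in a compact subset of $\Lambda$. Following \cite{AR,ATW},
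their proof magnifies the domain by the factor $\delta^{-1}$ and compares the
resulting semigroups with the heat semigroup on $\R^d$. It draws on fifteen
auxiliary statements, which involve a Feynman--Kac representation, fractional
powers of sectorial operators, the variation of parameters formula, Wick's
theorem and a separate analysis of the initial condition. The later work
\cite{PR} on diffusivity estimation from noisy data likewise approximates
semigroups on growing domains. We are not aware of another proof of
\eqref{eq:rateintro}.

In this paper, we stay on the domain $\Lambda$ and derive \eqref{eq:rateintro}
from the inequality
\begin{equation}\label{eq:keyintro}
\E\bigg|\int_0^T\ip{X(t)}{u}\ip{X(t)}{v}\diff t-\frac{T}{2a}\ip{(-\Delta)^{-1}u}{v}\bigg|
\lesssim\norm{u}_{-1}\norm{v}_{-2}+\norm{u}_{-2}\norm{v}_{-1}.
\end{equation}
Here, $u,v\in L^2(\Lambda)$ are arbitrary and
$\norm{z}_{-j}=\norm{(-\Delta)^{-j/2}z}_{L^2(\Lambda)}$. The inequality is
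obtained from It\^o's formula for $\ip{X(t)}{z}^2$ by moving the test function $z$
along the heat flow. It bounds mean and fluctuation together, and the initial
condition enters only through a second moment. For the test functions $u$ used by
the estimator, $(-\Delta)^{-1}u$ is known in closed form, so that no passage to
the whole space is required.

Controlling a time integral by applying It\^o's formula to the solution of a
Poisson equation is a classical idea, see \cite{KV} and, for concentration bounds
for diffusions, \cite{TAS}. In the SPDE literature, it is called the It\^o trick.
The closest precedent we know is due to Gubinelli and Jara
\cite[Sections~2 and~3]{GJ}, who also integrate a quadratic functional along the
linear flow. They eliminate the perturbing drift by time reversal of a stationary
process, whereas here it can simply be bounded. From \cite{ST}, we retain the
error decomposition and the two cancellations in the bias, which come from the
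weights and from the parity of the kernel. Our contribution is the inequality
\eqref{eq:keyintro} and the reduction of the theorem to it. No auxiliary result of
\cite{ST} or \cite{ATW} is used. The minimax lower bounds in
\cite[Section~4]{ST} are separate results, which we do not revisit.

Section~\ref{sec:approach} recalls the model and the estimator.
Section~\ref{sec:results} contains the assumptions and the theorem, followed by
two by-products of the argument. The proofs are collected in
Section~\ref{sec:proofs}.

\paragraph{Notation}
The inner product and norm of $L^2(\Lambda)$ and of $L^2(\R^d)$ are written
$\ip{\cdot}{\cdot}$ and $\norm{\cdot}$, while $|\cdot|$ is the Euclidean norm of a
vector or the operator norm of a matrix. The map
$z\mapsto z_{\delta,y}\coloneqq\delta^{-d/2}z(\delta^{-1}(\cdot-y))$ is an isometry
of $L^2(\R^d)$. Powers and exponentials of $\Delta$ refer to the Dirichlet
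Laplacian with domain $\cD\coloneqq H^1_0(\Lambda)\cap H^2(\Lambda)$, and
$\ip{u}{v}_{-1}\coloneqq\ip{(-\Delta)^{-1}u}{v}$ is the inner product belonging to
$\norm{\cdot}_{-1}$. Constants hidden in $\lesssim$ may depend on the model
\eqref{eq:spde}, on $\beta$, and on the quantities $\cJ,\bar K,C_*$ in
Assumption~L below. They never depend on $\delta$, $N$, $h$, the locations or a
test function.

\section{Model and pointwise estimator}\label{sec:approach}

Fix $\beta\in(1,2]$. As in \cite{ST}, the field $\theta\colon\Lambda\to\R^d$ is
continuously differentiable, and both its Jacobian $D\theta$ and $c$ are H\"older
continuous with exponent $\beta-1$. In particular, $\theta$, $D\theta$ and $c$ are
bounded. With $\varphi\coloneqq\nabla\cdot\theta-c$, the adjoint of $A_\theta$ is
\[
A_\theta^*=a\Delta+B,\qquad
Bz\coloneqq-\nabla\cdot(\theta z)+cz=-\theta\cdot\nabla z-\varphi z,\qquad z\in\cD.
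\]
The operators $A_\theta$ and $A^*_\theta$, both with domain $\cD$, generate
analytic semigroups $S(t)$ and $S^*(t)$ on $L^2(\Lambda)$. The solution to
\eqref{eq:spde} is the family of adapted processes
\begin{equation}\label{eq:mild}
\ip{X(t)}{z}=\ip{X_0}{S^*(t)z}+\int_0^t\ip{S^*(t-s)z}{\diff W(s)},\qquad z\in L^2(\Lambda).
\end{equation}
It is linear in $z$ and solves the equation in the weak sense,
cf.~\cite[Proposition~2.1]{AR}:
\begin{equation}\label{eq:weak}
\diff\ip{X(t)}{z}=\ip{X(t)}{A_\theta^*z}\diff t+\diff\ip{W(t)}{z},\qquad z\in\cD.
\end{equation}
Given a compactly supported kernel $K\in H^2(\R^d)$, $K\neq0$, the local
measurements at $x_k$ are
\[
X_{\delta,k}(t)=\ip{X(t)}{K_{\delta,x_k}},\quad
X^\nabla_{\delta,k}(t)=\ip{X(t)}{\nabla K_{\delta,x_k}},\quad
X^\Delta_{\delta,k}(t)=\ip{X(t)}{\Delta K_{\delta,x_k}},
\]
where the derivatives are taken after rescaling.

\paragraph{The weighted augmented MLE}
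For deterministic real weights $w_k(x)$, define the weighted observed Fisher
information
\[
\cI^x_\delta=\sum_{k=1}^Nw_k(x)\,\cI_{\delta,k},\qquad
\cI_{\delta,k}=\int_0^TX^\nabla_{\delta,k}(t)X^\nabla_{\delta,k}(t)^\top\diff t.
\]
The estimator of \cite{ST} is
\begin{equation}\label{eq:est}
\widehat\theta_\delta(x)=-(\cI^x_\delta)^{-1}\sum_{k=1}^Nw_k(x)
\int_0^TX^\nabla_{\delta,k}(t)\big(\diff X_{\delta,k}(t)-aX^\Delta_{\delta,k}(t)\diff t\big).
\end{equation}
Our results hold whatever value it is assigned when $\cI^x_\delta$ is singular.

\section{Convergence in probability: The upper bound}\label{sec:results}

Freezing the velocity at $x_k$, we can write
\begin{equation}\label{eq:vk}
A^*_\theta K_{\delta,x_k}=a\Delta K_{\delta,x_k}-\theta(x_k)\cdot\nabla K_{\delta,x_k}-v_k,
\qquad v_k\coloneqq(\theta-\theta(x_k))\cdot\nabla K_{\delta,x_k}+\varphi K_{\delta,x_k}.
\end{equation}
Hence, whenever $\cI^x_\delta$ is invertible, \eqref{eq:weak} and \eqref{eq:est}
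give
\begin{equation}\label{eq:decomp}
\widehat\theta_\delta(x)-\theta(x)=(\cI^x_\delta)^{-1}(\cR^x_\delta-\cM^x_\delta),
\end{equation}
with the martingale part and the remainder
\begin{align*}
\cM^x_\delta&=\sum_{k=1}^Nw_k(x)\int_0^TX^\nabla_{\delta,k}(t)\diff\ip{W(t)}{K_{\delta,x_k}},\\
\cR^x_\delta&=\sum_{k=1}^Nw_k(x)\,\cI_{\delta,k}\big(\theta(x_k)-\theta(x)\big)
+\sum_{k=1}^Nw_k(x)\int_0^TX^\nabla_{\delta,k}(t)\ip{X(t)}{v_k}\diff t.
\end{align*}
We work under the hypotheses of \cite{ST} and keep their label.

\begin{assL}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A fixed compact set $\cJ\subset\Lambda$ contains $x,x_1,\dots,x_N$. For all
sufficiently small $\delta$, the functions $K_{\delta,x_1},\dots,K_{\delta,x_N}$
have pairwise disjoint supports.
\item $K=-\Delta\bar K$ for an even or odd function $\bar K\in H^4(\R^d)$ with
compact support.
\item For a bandwidth $h>0$ and a fixed constant $C_*$, the weights satisfy, for
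all $x\in\cJ$,
\begin{enumerate}[label=(\arabic*)]
\item $\max_k|w_k(x)|\le C_*(Nh^d)^{-1}$;
\item $\sum_k|w_k(x)|\le C_*$;
\item $w_k(x)=0$ whenever $|x_k-x|>h$;
\item $\sum_kw_k(x)=1$ and $\sum_kw_k(x)(x_k-x)=0$.
\end{enumerate}
\item Either $X_0$ is a deterministic element of $L^p(\Lambda)\cap\cD$, $p>2$, or
$c-\nabla\cdot\theta\le\gamma$ for a constant $\gamma<0$ and
$X_0=\int_{-\infty}^0S(-s)\diff W(s)$ is the stationary initial value.
\end{enumerate}
\end{assL}

Condition (i) makes the noises at different locations independent and limits the
size of $N$. Condition (iii) lists the usual properties of local linear regression
weights, which may be negative. Condition (iv) is needed only for the bound
$\E\ip{X_0}{z}^2\lesssim\norm{z}_{-1}^2$, so any deterministic
$X_0\in H_0^1(\Lambda)$ would serve as well.

\begin{theorem}\label{thm:main}
Under Assumption L, there are constants $C,\delta_0>0$, not depending on $\delta$,
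$N$ or $h$, such that for all $\delta\le\delta_0$ and $M>0$,
\begin{equation}\label{eq:main}
\sup_{x\in\cJ}\P\Big(\big|\widehat\theta_\delta(x)-\theta(x)\big|>M\big(h^\beta+(Nh^d)^{-1/2}\big)\Big)
\le C\Big(\delta+\frac1M\Big).
\end{equation}
In particular,
$\widehat\theta_\delta(x)-\theta(x)=O_\P(h^\beta+(Nh^d)^{-1/2})$ as $\delta\to0$,
uniformly in $x\in\cJ$.
\end{theorem}

Given $\varepsilon>0$, the right-hand side of \eqref{eq:main} is at most
$\varepsilon$ for $M=2C/\varepsilon$ and all
$\delta\le\min(\delta_0,\varepsilon/(2C))$. Thus, both assertions of
\cite[Theorem~3.1]{ST} are covered. The choice $h\asymp N^{-1/(2\beta+d)}$ gives
the rate $N^{-\beta/(2\beta+d)}$, but the proof applies to every bandwidth
admitted by Assumption~L.

\begin{remark}[parity of the kernel]
It is mentioned in \cite{ST} that Assumption L(ii) can be weakened, depending on
the dimension and the initial condition. In our proof, parity is used only in
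\eqref{eq:parity}, where it improves a bound of order $\delta$ to one of order
$\delta^\beta$. What is needed there is the order $\delta^{\beta d/(2\beta+d)}$.
Theorem~\ref{thm:main} therefore holds without any symmetry of $\bar K$ if
$\beta d\le2\beta+d$, and in particular for all $d\le4$.
\end{remark}

The same tools give the extension to an unknown diffusivity,
\cite[Corollary~3.3]{ST}.

\begin{corollary}\label{cor:a}
Let Assumption L hold, and let $\widetilde\theta_\delta(x)$ be given by
\eqref{eq:est} with an estimator
$\widehat a_\delta=a+O_\P(h^\beta+(Nh^d)^{-1/2})$ in place of $a$. Then,
$\widetilde\theta_\delta(x)-\theta(x)=O_\P(h^\beta+(Nh^d)^{-1/2})$.
\end{corollary}

\section{Technical supplement: Two lemmas and the proofs}\label{sec:proofs}

Assumption L is in force from now on. Let $\bar K$ be supported in the ball of
radius $L$ around the origin. We take $\delta\le\delta_0$, where $\delta_0\le1$ is
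so small that $L\delta_0<\operatorname{dist}(\cJ,\partial\Lambda)$ and that the
supports in Assumption L(i) are disjoint. Abbreviate $w_k=w_k(x)$ and
\[
r\coloneqq h^\beta+(Nh^d)^{-1/2},\qquad
\rho\coloneqq\frac{\beta d}{2\beta+d}<\min\Big(\beta,\frac d2\Big).
\]
Errors of order $\delta^\rho$ or $\delta h$ are affordable, since
\begin{equation}\label{eq:afford}
\delta^\rho+\delta h\lesssim r.
\end{equation}
Indeed, comparing the volumes of the $N$ disjoint supports with that of $\Lambda$
shows $N\delta^d\lesssim1$. Hence, $\delta^\rho\lesssim N^{-\beta/(2\beta+d)}$,
which is at most $h^\beta$ if $h\ge N^{-1/(2\beta+d)}$ and at most $(Nh^d)^{-1/2}$
otherwise. Moreover, Young's inequality gives
$\delta h\le h^\beta+\delta^{\beta/(\beta-1)}\le h^\beta+\delta^\rho$, as
$\beta/(\beta-1)\ge2>\rho$.

\subsection{The second moment bound}\label{sec:moment}

Recall that
$\norm{z}_{-1}=\sup\{\ip{z}{\psi}:\psi\in H^1_0(\Lambda),\ \norm{\nabla\psi}\le1\}$.
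Since $\ip{Bz}{\psi}=\ip{z}{\theta\cdot\nabla\psi+c\psi}$, Poincar\'e's inequality
yields
\begin{equation}\label{eq:B}
\norm{z}_{-1}\lesssim\norm{z}\quad(z\in L^2(\Lambda)),\qquad
\norm{Bz}_{-1}\lesssim\norm{z}\quad(z\in\cD).
\end{equation}
The classical parabolic energy estimate, carried out in the norm
$\norm{\cdot}_{-1}$, then leads to the following bound.

\begin{lemma}\label{lem:moment}
For all $z\in L^2(\Lambda)$ and $0\le t\le T$, we have
$\E\ip{X(t)}{z}^2\lesssim\norm{z}_{-1}^2$.
\end{lemma}

\subsection{Time-integrated products of measurements}\label{sec:products}

Both $\cI_\delta^x$ and $\cR^x_\delta$ are built from the random bilinear form
\[
\cQ(u,v)\coloneqq\int_0^T\ip{X(t)}{u}\ip{X(t)}{v}\diff t,\qquad u,v\in L^2(\Lambda).
\]
The next lemma is the inequality \eqref{eq:keyintro}. It is proved, together with
Lemma~\ref{lem:moment}, in Section~\ref{sec:remaining}.

\begin{lemma}\label{lem:key}
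For all $u,v\in L^2(\Lambda)$,
\[
\E\Big|\cQ(u,v)-\frac{T}{2a}\ip{u}{v}_{-1}\Big|
\lesssim\norm{u}_{-1}\norm{v}_{-2}+\norm{u}_{-2}\norm{v}_{-1}.
\]
\end{lemma}

We will apply it to
$u_{k,i}\coloneqq\partial_i(K_{\delta,x_k})=\delta^{-1}(\partial_iK)_{\delta,x_k}$.
The function $\delta(\partial_i\bar K)_{\delta,x_k}$ has compact support in
$\Lambda$, so it belongs to $\cD$, and $-\Delta$ maps it to $u_{k,i}$. Consequently,
\begin{equation}\label{eq:inverse}
(-\Delta)^{-1}u_{k,i}=\delta(\partial_i\bar K)_{\delta,x_k},
\end{equation}
from which we read off
\begin{equation}\label{eq:u}
\ip{u_{k,i}}{u_{k,j}}_{-1}=\ip{\partial_i\bar K}{\partial_jK},\qquad
\norm{u_{k,i}}_{-1}\lesssim1,\qquad\norm{u_{k,i}}_{-2}\lesssim\delta.
\end{equation}

\subsection{Proof of the upper bound}

\subsubsection{Fisher information and martingale part}

\begin{proposition}\label{prop:fisher}
The matrix $\Sigma$ with entries
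$\Sigma_{ij}=\frac{T}{2a}\ip{\partial_i\bar K}{\partial_jK}$ is symmetric and
positive definite, and
\[
\E|\cI_{\delta,k}-\Sigma|\lesssim\delta,\qquad
\E|\cI^x_\delta-\Sigma|\lesssim\delta,\qquad
\E|\cM^x_\delta|^2\lesssim(Nh^d)^{-1}.
\]
\end{proposition}

\begin{proof}
Integration by parts gives
$\Sigma_{ij}=\frac T{2a}\ip{\nabla\partial_i\bar K}{\nabla\partial_j\bar K}$, so
that $\xi^\top\Sigma\xi=\frac{T}{2a}\norm{\nabla(\xi\cdot\nabla\bar K)}^2$. If this
were zero for some $\xi\ne0$, the Fourier transform of $\bar K$ would vanish
outside the hyperplane $\xi^\perp$, contradicting $K\neq0$.

The entries of $\cI_{\delta,k}$ are $\cQ(u_{k,i},u_{k,j})$, so the first bound
follows from Lemma~\ref{lem:key} and \eqref{eq:u}. It implies the second one
because $\sum_kw_k=1$ and $\sum_k|w_k|\le C_*$. Finally, the $K_{\delta,x_k}$ are
orthogonal, and It\^o's isometry, Lemma~\ref{lem:moment} and \eqref{eq:u} yield
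\[
\E|\cM^x_\delta|^2=\norm{K}^2\sum_{k=1}^Nw_k^2\int_0^T\E|X^\nabla_{\delta,k}(t)|^2\diff t
\lesssim\sum_{k=1}^Nw_k^2\le C_*^2(Nh^d)^{-1}.\qedhere
\]
\end{proof}

\subsubsection{The remainder}

\begin{proposition}\label{prop:rest}
We have $\E|\cR^x_\delta|\lesssim h^\beta+\delta h+\delta^\rho$.
\end{proposition}

\begin{proof}
For $y\in\cJ$ and $y'\in\Lambda$,
\begin{equation}\label{eq:taylor}
|\theta(y')-\theta(y)|\lesssim|y'-y|,\qquad
|\theta(y')-\theta(y)-D\theta(y)(y'-y)|\lesssim|y'-y|^\beta.
\end{equation}
This is Taylor's formula if $|y'-y|<\operatorname{dist}(\cJ,\partial\Lambda)$, and
it follows from the boundedness of $\theta$ and $D\theta$ otherwise. The first sum
in $\cR^x_\delta$ equals
\[
\Sigma\sum_{k=1}^Nw_k\big(\theta(x_k)-\theta(x)-D\theta(x)(x_k-x)\big)
+\sum_{k=1}^Nw_k(\cI_{\delta,k}-\Sigma)\big(\theta(x_k)-\theta(x)\big),
\]
because $\sum_kw_k(x_k-x)=0$. Only indices with $|x_k-x|\le h$ contribute. By
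\eqref{eq:taylor} and Proposition~\ref{prop:fisher}, the expected norm of this
expression is $\lesssim h^\beta+\delta h$.

For the second sum, it suffices to show $\E|\cQ(u_{k,i},v_k)|\lesssim\delta^\rho$.
By \eqref{eq:vk}, we have $v_k=g_{\delta,x_k}$, where $g$ and its leading part
$g_0$ are
\begin{align*}
g(y)&=\delta^{-1}\big(\theta(x_k+\delta y)-\theta(x_k)\big)\cdot\nabla K(y)+\varphi(x_k+\delta y)K(y),\\
g_0(y)&=\big(D\theta(x_k)y\big)\cdot\nabla K(y)+\varphi(x_k)K(y).
\end{align*}
Both vanish for $|y|>L$. From \eqref{eq:taylor} and the H\"older continuity of
$\varphi$, we get $\norm{g-g_0}\lesssim\delta^{\beta-1}$, and hence
$\norm{v_k}=\norm{g}\lesssim1$. The function $g_0$ has the same parity as $\bar K$,
whereas $\partial_i\bar K$ has the opposite one. They are therefore orthogonal,
and \eqref{eq:inverse} gives
\begin{equation}\label{eq:parity}
|\ip{u_{k,i}}{v_k}_{-1}|=\delta|\ip{\partial_i\bar K}{g}|
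=\delta|\ip{\partial_i\bar K}{g-g_0}|\lesssim\delta^\beta.
\end{equation}

The negative norms of $v_k$ are small because its support has volume
$\lesssim\delta^d$. Since $\rho<d/2$, we can define $q\in(2,\infty)$ by
$1/2-1/q=\rho/d$. Since $\rho<2$, Sobolev's embedding
$H^2(\Lambda)\subset L^q(\Lambda)$ and elliptic $H^2$-regularity
\cite[Sections~5.6 and~6.3]{Evans} show that $(-\Delta)^{-1}$ is bounded from
$L^2(\Lambda)$ to $L^q(\Lambda)$. By H\"older's inequality,
\[
\norm{v_k}_{-2}=\sup_{\norm{\psi}\le1}\ip{v_k}{(-\Delta)^{-1}\psi}
\lesssim(\delta^d)^{1/2-1/q}\norm{v_k}\lesssim\delta^\rho,
\qquad
\norm{v_k}_{-1}^2\le\norm{v_k}_{-2}\norm{v_k}\lesssim\delta^\rho.
\]
Inserting these bounds, \eqref{eq:u} and \eqref{eq:parity} into
Lemma~\ref{lem:key}, and using $\rho<\beta\le2$, we arrive at
\[
\E|\cQ(u_{k,i},v_k)|\lesssim\delta^\beta+\delta^\rho+\delta^{1+\rho/2}\lesssim\delta^\rho.\qedhere
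\]
\end{proof}

\subsubsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:fisher} and~\ref{prop:rest} and \eqref{eq:afford} give
$\E|\cR^x_\delta-\cM^x_\delta|\lesssim r$. Let $\sigma>0$ be the smallest
eigenvalue of $\Sigma$. If $|\cI^x_\delta-\Sigma|\le\sigma/2$, then $\cI^x_\delta$
is invertible and $|(\cI^x_\delta)^{-1}|\le2/\sigma$. By \eqref{eq:decomp},
Markov's inequality and Proposition~\ref{prop:fisher},
\[
\P\big(|\widehat\theta_\delta(x)-\theta(x)|>Mr\big)
\le\P\Big(|\cI^x_\delta-\Sigma|>\frac\sigma2\Big)
+\P\Big(|\cR^x_\delta-\cM^x_\delta|>\frac{\sigma Mr}2\Big)\lesssim\delta+\frac1M.
\]
None of the constants depends on $x\in\cJ$.
\end{proof}

\subsection{Remaining proofs}\label{sec:remaining}

\subsubsection{Proof for Section~\ref{sec:results}}

\begin{proof}[Proof of Corollary~\ref{cor:a}]
If $\cI^x_\delta$ is invertible, then
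$\widetilde\theta_\delta(x)-\widehat\theta_\delta(x)=(\widehat a_\delta-a)(\cI^x_\delta)^{-1}\mathcal U$,
where $\mathcal U_i=\sum_kw_k\cQ(u_{k,i},\Delta K_{\delta,x_k})$. Now,
\[
\ip{u_{k,i}}{\Delta K_{\delta,x_k}}_{-1}=-\delta^{-1}\ip{\partial_iK}{K}=0,\quad
\norm{\Delta K_{\delta,x_k}}_{-1}=\delta^{-1}\norm{\nabla K},\quad
\norm{\Delta K_{\delta,x_k}}_{-2}=\norm{K}.
\]
Lemma~\ref{lem:key} and \eqref{eq:u} thus give $\E|\mathcal U|\lesssim1$, and the
claim follows from Proposition~\ref{prop:fisher} and Theorem~\ref{thm:main}.
\end{proof}

\subsubsection{Proof for Section~\ref{sec:moment}}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Put $f(t)=S^*(t)z$. For $t>0$, we have $f(t)\in\cD$ and $f'=a\Delta f+Bf$. By
\eqref{eq:B} and Young's inequality, there is a constant $C_1$ such that
\[
\frac{\mathrm d}{\mathrm dt}\norm{f}_{-1}^2=-2a\norm{f}^2+2\ip{Bf}{f}_{-1}
\le-a\norm{f}^2+C_1\norm{f}_{-1}^2.
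\]
Gronwall's lemma yields
\begin{equation}\label{eq:energy}
\sup_{0\le t\le T}\norm{f(t)}_{-1}^2+\int_0^T\norm{f(t)}^2\diff t\lesssim\norm{z}_{-1}^2.
\end{equation}
By \eqref{eq:mild} and It\^o's isometry,
$\E\ip{X(t)}{z}^2=\E\ip{X_0}{f(t)}^2+\int_0^t\norm{f(s)}^2\diff s$. In view of
\eqref{eq:energy}, it is therefore enough to prove the lemma for $t=0$.

For deterministic $X_0\in\cD\subset H_0^1(\Lambda)$, we have
$|\ip{X_0}{z}|\le\norm{\nabla X_0}\norm{z}_{-1}$. In the stationary case, the
operator norm $\norm{S(t)}_{\mathrm{op}}$ on $L^2(\Lambda)$ decays exponentially.
Since $f(nT+t)=S^*(nT)f(t)$, \eqref{eq:energy} gives
\[
\E\ip{X_0}{z}^2=\int_0^\infty\norm{f(t)}^2\diff t
\le\sum_{n\ge0}\norm{S(nT)}_{\mathrm{op}}^2\int_0^T\norm{f(t)}^2\diff t\lesssim\norm{z}_{-1}^2.
\]

For completeness, we recall the reason for this decay, which is also what makes
the stationary initial value well defined. The zeroth-order coefficient
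$c-\nabla\cdot\theta$ of $A^*_\theta$ is at most $\gamma$, so the parabolic maximum
principle gives
$\norm{S^*(t)\psi}_{L^\infty}\le\e^{\gamma t}\norm{\psi}_{L^\infty}$, see, e.g.,
\cite[Chapter~4]{Ouhabaz}. By duality,
$\norm{S(t)\psi}_{L^1}\le\e^{\gamma t}\norm{\psi}_{L^1}$ for
$\psi\in L^2(\Lambda)\subset L^1(\Lambda)$. Hence, all eigenvalues of $A_\theta$
have real part at most $\gamma<0$. They exhaust the spectrum because $\cD$ is
compactly embedded in $L^2(\Lambda)$, and the growth bound of an analytic
semigroup equals the spectral bound of its generator
\cite[Corollary~IV.3.12]{EN}.
\end{proof}

\subsubsection{Proof for Section~\ref{sec:products}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Lemma~\ref{lem:moment} and the Cauchy--Schwarz inequality imply
\begin{equation}\label{eq:crude}
\E|\cQ(u,v)|\lesssim\norm{u}_{-1}\norm{v}_{-1}.
\end{equation}
Thus, $\cE(u,v)\coloneqq\cQ(u,v)-\frac T{2a}\ip{u}{v}_{-1}$ defines a bounded
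symmetric bilinear map from $L^2(\Lambda)\times L^2(\Lambda)$ to $L^1(\P)$. For
$z\in\cD$, we have $2\cE(z,a\Delta z)=2\cQ(z,a\Delta z)+T\norm{z}^2$, and
$T\norm{z}^2$ is exactly the quadratic variation of $\ip{X}{z}$ on $[0,T]$. By
\eqref{eq:weak}, It\^o's formula for $\ip{X(t)}{z}^2$ therefore reads
\[
2\cE(z,a\Delta z)=\ip{X(T)}{z}^2-\ip{X_0}{z}^2-2\cQ(z,Bz)-2\int_0^T\ip{X(t)}{z}\diff\ip{W(t)}{z}.
\]
In $L^1(\P)$, the two squares are of order $\norm{z}_{-1}^2$ by
Lemma~\ref{lem:moment}, the third term is of order $\norm{z}_{-1}\norm{Bz}_{-1}$ by
\eqref{eq:crude}, and the stochastic integral is of order $\norm{z}_{-1}\norm{z}$ by
It\^o's isometry and Lemma~\ref{lem:moment}. Together with \eqref{eq:B}, this shows
\begin{equation}\label{eq:ito}
\E|\cE(z,a\Delta z)|\lesssim\norm{z}\norm{z}_{-1},\qquad z\in\cD.
\end{equation}

Now let $z\in L^2(\Lambda)$ and $z_s\coloneqq\e^{sa\Delta}z$, so that $z_s\in\cD$
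for $s>0$. The $L^1(\P)$-valued function $s\mapsto\cE(z_s,z_s)$ is continuous on
$[0,\infty)$, tends to zero as $s\to\infty$, and has the continuous derivative
$2\cE(z_s,a\Delta z_s)$ on $(0,\infty)$. Integrating \eqref{eq:ito}, we obtain
\[
\E|\cE(z,z)|\lesssim\int_0^\infty\norm{z_s}\norm{z_s}_{-1}\diff s
\le\bigg(\int_0^\infty\norm{z_s}^2\diff s\int_0^\infty\norm{z_s}_{-1}^2\diff s\bigg)^{1/2}
=\frac{\norm{z}_{-1}\norm{z}_{-2}}{2a}.
\]
The last step is the identity
$\int_0^\infty\e^{-2a\lambda s}\diff s=(2a\lambda)^{-1}$, applied in an eigenbasis
of $-\Delta$.

Finally, the asserted inequality is homogeneous in each of $u$ and $v$, so we may
assume $\norm{u}_{-1}=\norm{v}_{-1}=1$. Applying the last display to $z=u\pm v$ in
\[
4\cE(u,v)=\cE(u+v,u+v)-\cE(u-v,u-v)
\]
yields $\E|\cE(u,v)|\lesssim\norm{u}_{-2}+\norm{v}_{-2}$, as required.
\end{proof}

\end{document}
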